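\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ctr}{\varphi^{\rm ctr}}
\newcommand{\hctr}{\hat\varphi^{\rm ctr}}
\newcommand{\pol}{\varphi^{\rm pol}}

\begin{document}
\title{Closed-loop Convergence of a Network-aware Recommender System via a Clipping Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender system that runs in feedback with a social network can trade engagement against polarization using only clicks. Chandrasekaran, De Pasquale, Belgioioso and D\"orfler designed such a system and bounded its average squared fixed-point residual. We give a short, self-contained proof of their bound, for a smooth steady-state cost and bounded opinion and click estimation errors. The proximal inequalities of the original argument are replaced by one inequality about clipping two real numbers to an interval. The proof holds on every sample path, doubles the admissible controller gain, and removes a factor that diverges at the old gain limit. We normalize the constants as the original proof uses them. For three constants this differs from the printed definition, and examples show that the difference matters.
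\end{abstract}

\section{Introduction}

Recommendations change the opinions of users, and those opinions determine the clicks from which a recommender learns. Chandrasekaran et al.~\cite{source} control this loop by \emph{online feedback optimization} (OFO)~\cite{ofo}. Their controller takes projected gradient steps on a cost that combines engagement and polarization. It assembles the gradient from learned opinions, a learned click model and a learned sensitivity. Their main result \cite[Theorem~2]{source} bounds the average squared fixed-point residual by a decaying transient plus terms caused by estimation errors and dither.

Our aim is a simpler proof of this result. Its delicate point is that the controller moves along the \emph{estimated} gradient, whereas the residual is defined by the \emph{exact} one, and both pass through a projection. The feasible set, however, is a box. In each coordinate, either the two gradients are clipped to the same value, or the clipped estimate lies between the exact gradient and the estimate. The required inequality is immediate in both cases.

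\subsection*{Related Work}

\textbf{Recommender systems.} A closed-loop model for one user appears in \cite{rossi}, and a model-based design for networks in \cite{mariano}. See \cite{survey} for a recent overview. We know of no proof of the convergence theorem of \cite{source} other than the original one.

\textbf{Inexact gradient steps.} The proof in \cite{source} follows Reddi et al.~\cite{reddi}. It evaluates the cost at an auxiliary exact step, applies the three-point inequality \cite[Lemma~2]{reddi} to two different triples, and absorbs a cross term by Young's inequality. Another route first bounds the step actually taken \cite{glz} and then passes to the exact residual by nonexpansiveness, as in \cite[Theorem~3.3]{bg}. This conversion loses constant factors. Without constraints, completing a square suffices \cite[Lemma~2]{page}. Our clipping inequality lets this unconstrained computation go through on the box with no loss. Table~\ref{tab} compares the arguments.

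\textbf{Estimation errors.} Our treatment of the gradient error is not new. The forward-difference estimate is standard \cite{berahas}, and the six error terms are those of \cite{source}. Bounding a network's uniform error by its training error through monotonicity is due to \cite{marchi}, and was used for OFO in \cite{cothren}. We prove all these estimates in the form needed.

\begin{table}[t]
\centering
\caption{One-step bounds for gain $\eta$ and an $L'$-smooth cost. The factor multiplies the right side of \eqref{eq:step}.}
\label{tab}
\begin{tabular}{cccc}
Argument & Constraint & Gain & Factor\\
\hline\hline
\cite{page} & none & $\eta\le 1/L'$ & $1$\\
\cite{reddi,source} & convex & $\eta<1/(2L')$ & $1/(1-2\eta L')$\\
This work & box (convex: Rem.~\ref{rem:convex}) & $\eta\le 1/L'$ & $1$\\
\hline
\end{tabular}
\end{table}

\subsection*{Contributions}

We work with smooth costs and bounded estimation errors (Assumptions~\ref{as:reg} and~\ref{as:err}), normalized as in the proof in \cite{source}.
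\begin{enumerate}
\item[(i)] We prove the closed-loop convergence theorem from a scalar inequality. The whole proof is Appendices~\ref{app:step} and~\ref{app:main}. It uses no lemma of \cite{source} and no proximal or variational inequality.
\item[(ii)] The same proof gives more. It is pathwise, it allows $\eta\le1/L'$, and it removes the factor $1/(1-2\eta L')$.
\item[(iii)] We show by examples that three constants must be read as the proof in \cite{source} uses them, rather than as they are printed there.
\end{enumerate}
The theorem expresses the residual in terms of the sensitivity error. Bounding that error for a Kalman filter is a separate statement \cite[Theorem~1]{source}, which we neither use nor reprove.

\subsection*{Outline}
Section~\ref{sec:setup} recalls the model. Section~\ref{sec:design} describes the controller and states the results. Section~\ref{sec:cases} gives the examples, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

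\subsection*{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\delta_i$ for the $i$-th basis vector, and $1_n$ for the vector of ones. Vector inequalities are entrywise. The projection onto $\cP:=[-1,1]^n$ is $\Pi$. To \emph{clip} a number to a closed interval is to replace it by the nearest point of the interval. The modulus of continuity of $\psi$ in the $\infty$-norm is $\omega_\psi$.

A function $\psi$ on a convex set is \emph{$\lambda$-smooth} if its gradient is $\lambda$-Lipschitz. Integration along a segment then gives
\begin{equation}\label{eq:taylor}
|\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle|\le\tfrac{\lambda}{2}\|z'-z\|^2 .
\end{equation}

\section{Problem setup}\label{sec:setup}

\subsection{Social Network Modelling}
The opinions $x\in\cP$ of $n$ users follow $x^{k+1}=f(x^k,p^k,d)$. Here $p\in\cP$ lists the positions of the recommended items and $d$ is a fixed external influence. A constant $p$ leads to the steady state $h(p)\in\cP$, where we suppress $d$. The Jacobian $H(p)$ of $h$ is the \emph{sensitivity}. User $i$ clicks with probability $g_i(p_i,x_i)$.

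The controller probes a model of $g=(g_1,\dots,g_n)$ at the shifts
\[
\mathcal S:=\{0\}\cup\{(\mu_p\delta_i,0),\,(0,\mu_x\delta_i):1\le i\le n\},
\]
where $\mu_p,\mu_x>0$. Shifted points can leave $\cP^2$, so $g$ is taken to be defined on a box $\mathcal D\supseteq\cP^2+\mathcal S$.

\subsection{Problem formulation}
Fix $\gamma\ge0$ and $\epsilon_1\le0\le\epsilon_2$. The cost is $\varphi:=\ctr+\gamma\pol$, where
\begin{align*}
\ctr(p,x)&:=-1_n^\top g(p,x),\\
\pol(x)&:=\textstyle\sum_{i}\operatorname{dist}(x_i,[\epsilon_1,\epsilon_2])^2 .
\end{align*}
The recommender seeks to minimize $F(p):=\varphi(p,h(p))$ over $\cP$. We put $\varphi^*:=\inf_{\cP}F$ and
\[
\Phi(p):=\nabla F(p)=\nabla_p\ctr(p,h(p))+H(p)^\top\nabla_x\varphi(p,h(p)).
\]

\begin{assumption}[Regularity]\label{as:reg}
The map $h$ is continuously differentiable and $L$-Lipschitz. On $\mathcal D$, the function $\ctr$ is continuously differentiable, $M_x$-Lipschitz in $x$, $L_p$-smooth in $p$ and $L_x$-smooth in $x$. The gradient $\Phi$ is $L'$-Lipschitz on $\cP$. The constants $L_p,L_x,L'$ are positive.
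\end{assumption}

As $F$ need not be convex, performance is measured by the \emph{fixed-point residual}
\[
\cG(p):=\tfrac1\eta\big(p-\Pi[p-\eta\Phi(p)]\big),
\]
where $\eta>0$ is the controller gain. It vanishes exactly at the stationary points of $F$ on $\cP$.

\section{Recommender system design}\label{sec:design}
We recall the three levels of the controller of \cite{source}. It starts at a fixed $p^0\in\cP$. It updates $p$ at the \emph{trigger times}, which are the multiples of a period $T$, and holds $p$ otherwise. We write $h^k:=h(p^k)$ and $H^k:=H(p^k)$.

\subsection{Level I: Opinions \& Clicking Behaviour Estimation}
One neural network maps the observed click ratios $y^k$ to an opinion estimate $\hat x^{k+1}=\hat\beta(y^k,p^k)$. A second one provides a model $\hat g$ of $g$. They enter the theorem only through the sizes of their errors.

\begin{assumption}[Error levels]\label{as:err}
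At every trigger time $k$ we have $\hat x^{k+1}\in\cP$. The numbers $\epsilon_x\ge0$ and $\epsilon_g>0$ satisfy, at these times and for all $s\in\mathcal S$,
\begin{equation}\label{eq:err}
\begin{aligned}
\|\hat x^{k+1}-h^k\|&\le\epsilon_x,\\
\big\|\hat g\big((p^k,\hat x^{k+1})+s\big)-g\big((p^k,h^k)+s\big)\big\|&\le\epsilon_g .
\end{aligned}
\end{equation}
\end{assumption}

Any valid error levels will do. The next lemma computes such levels from training data. As in \cite[Assumption~3]{source}, let $\hat\beta$ be trained to approximate a continuous map $\beta$ with $\|\beta(y^k,p^k)-h^k\|\le\theta_x$.

\begin{lemma}[Error levels from training data]\label{lem:train}
Let $\hat\psi$ approximate a scalar function $\psi$ with error at most $t$ on a set of samples. Suppose that
\begin{enumerate}
\item[(a)] every input $z$ satisfies $z^-\le z\le z^+$ for two samples with $\|z^+-z^-\|_\infty\le r$;
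\item[(b)] $\hat\psi$ is the sum of a function that is nondecreasing in each argument and one that is $v$-Lipschitz in the $\infty$-norm.
\end{enumerate}
Then $|\hat\psi-\psi|\le B(\psi):=t+\omega_\psi(r)+vr$. If this applies to every $\beta_i$ and to every $g_i$ on $\mathcal D$, if Assumption~\ref{as:reg} holds, and if $\hat x^{k+1}\in\cP$, then \eqref{eq:err} holds with
\[
\epsilon_x=\sqrt n\max_iB(\beta_i)+\theta_x,\quad
\epsilon_g=\sqrt n\max_iB(g_i)+M_x\epsilon_x .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:train}.
\end{IEEEproof}

The levels in \cite[Lemmas~2 and~3]{source} use $3t+2\omega_\psi(r)+vr$ in place of $B(\psi)$ and add a nonnegative term to $\epsilon_g$, so they are valid too. They are derived there from an approximation theorem for monotone networks, whose hypotheses imply (a) and (b); see \cite[Proposition~1]{cothren}. The coefficient $v$, called an output bias in \cite{source}, has to be read as a slope as in (b).

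\subsection{Level II: Online Sensitivity Learning}
In \cite{source}, a Kalman filter supplies an estimate $\hat H^k$ of $H^k$. Here $\hat H^k$ may be any random matrix. Its error is $e^k:=\operatorname{vec}(H^k-\hat H^k)$, so that $\|H^k-\hat H^k\|\le\|e^k\|$.

\subsection{Level III: Gradient Estimation \& Optimization}
With $\hctr:=-1_n^\top\hat g$, the controller forms the differences
\begin{align*}
(D_p^k)_i&:=\big[\hctr(p^k+\mu_p\delta_i,\hat x^{k+1})-\hctr(p^k,\hat x^{k+1})\big]/\mu_p,\\
(D_x^k)_i&:=\big[\hctr(p^k,\hat x^{k+1}+\mu_x\delta_i)-\hctr(p^k,\hat x^{k+1})\big]/\mu_x .
\end{align*}
At a trigger time it sets
\begin{equation}\label{eq:update}
\begin{aligned}
\hat q^k&:=D_x^k+\gamma\nabla\pol(\hat x^{k+1}),\\
\hat\Phi^k&:=D_p^k+(\hat H^k)^\top\hat q^k-w^k/\eta,\\
p^{k+1}&:=\Pi[p^k-\eta\hat\Phi^k],
\end{aligned}
\end{equation}
where $w^k$ is a dither signal with $\E\|w^k\|^2\le\sigma_{\rm pe}^2$.

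\subsection{Closed-loop Convergence Guarantees}
The key estimate concerns one step in an arbitrary direction.

\begin{lemma}[One clipped step]\label{lem:step}
Let $F$ be $L'$-smooth on $\cP$ and let $0<\eta\le1/L'$. For $p\in\cP$, $b\in\R^n$ and $p^+:=\Pi[p-\eta b]$,
\begin{equation}\label{eq:step}
\|\cG(p)\|^2\le\tfrac2\eta\big(F(p)-F(p^+)\big)+\|b-\Phi(p)\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:step}.
\end{IEEEproof}

Equality holds when $F=\frac{L'}2\|\cdot\|^2$, $\eta=1/L'$ and $p-\eta b\in\cP$. To state the main result, put
\begin{gather*}
\kappa_2:=\gamma^2L^2\epsilon_x^2,\qquad
\kappa_3:=n^{3/2}\epsilon_g(L_p+L^2L_x),\\
c:=2n\gamma^2+M_x^2+4n^{3/2}\epsilon_gL_x .
\end{gather*}

\begin{theorem}[Closed-loop convergence]\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:err} hold, let $0<\eta\le1/L'$, and let $\mu_j=2n^{1/4}\sqrt{\epsilon_g/L_j}$ for $j\in\{p,x\}$. For any $k\ge T$, let $\cT$ be the set of trigger times up to $k$. Then \eqref{eq:update} satisfies
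\[
\frac1{|\cT|}\sum_{l\in\cT}\E\|\cG(p^l)\|^2\le K,
\]
where
\begin{multline*}
K:=6\bigg(\frac{F(p^0)-\varphi^*}{3\eta|\cT|}+\frac{\sigma_{\rm pe}^2}{\eta^2}+4(\kappa_2+\kappa_3)\\
+\frac{2c}{|\cT|}\sum_{l\in\cT}\E\|e^l\|^2\bigg).
\end{multline*}
The bound also holds on every sample path, with the expectations removed and $\sigma_{\rm pe}^2$ replaced by $|\cT|^{-1}\sum_{l\in\cT}\|w^l\|^2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The bound of \cite[Theorem~2]{source} is stated for $\eta<1/(2L')$ and equals
\[
K_1=\frac{K}{1-2\eta L'}\ge K .
\]
It therefore follows from Theorem~\ref{thm:main}. The Gaussian noise and persistency of excitation assumptions of \cite{source} are not needed.

\begin{remark}[Conventions]\label{rem:conv}
Our hypotheses are those that the proof in \cite{source} uses. That proof tacitly takes $\hat x^{k+1}\in\cP$, and it applies smoothness and the bound $\epsilon_g$ at shifted points. Three of its constants need care.
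\begin{enumerate}
\item[(i)] In \cite{source}, $L'$ is declared to be the Lipschitz constant of $\Phi$ and is also given the value $L_p+L^2(L_x+2)$. This value omits $\gamma$, mixed derivatives and the curvature of $h$. We keep the defining property. Since our gain range is twice as large, $K_1$ with the printed value still follows whenever that value is at least half the true constant.
\item[(ii)] The proof uses $\E\|w^k\|^2=\sigma_{\rm pe}^2$, although the dither is introduced with covariance $\sigma_{\rm pe}^2I_n$. For covariance $\sigma^2I_n$, take $\sigma_{\rm pe}^2=n\sigma^2$.
\item[(iii)] The proof uses $\|\nabla_x\ctr\|\le M_x$, although $M_x$ is introduced as a Lipschitz constant of the vector $g$. If $g$ is $M$-Lipschitz in $x$, take $M_x=\sqrt nM$.
\end{enumerate}
\end{remark}

\begin{corollary}[Asymptotic accuracy]
In the setting of Theorem~\ref{thm:main}, suppose that $\limsup_l\E\|e^l\|^2\le C_f$ and that each $\E\|e^l\|^2$ is finite. Then
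\begin{multline*}
\limsup_{|\cT|\to\infty}\frac1{|\cT|}\sum_{l\in\cT}\E\|\cG(p^l)\|^2\\
\le6\big(\sigma_{\rm pe}^2/\eta^2+4(\kappa_2+\kappa_3)+2cC_f\big).
\end{multline*}
\end{corollary}
\begin{IEEEproof}
Let $|\cT|\to\infty$ in $K$.
\end{IEEEproof}

This is the constant $K_2$ of \cite[Corollary~1]{source} without the factor $1/(1-2\eta L')$.

\section{Analytical Case Studies}\label{sec:cases}
We show that the bound $K_1$ can fail under each printed reading in Remark~\ref{rem:conv}. This section is not used in the proofs.

Take $x^{k+1}=p^k$, so that $H=I_n$ and $L=1$. Let $\epsilon_1=\epsilon_2=0$, let $g$ be affine, and let $\hat x^{k+1}=p^k$ and $\hat g=g$. Then $\epsilon_x=0$, the differences are exact, and $L_p,L_x,\epsilon_g$ may be any positive numbers. We evaluate $K_1$ in the limit where these three vanish; a strict violation persists for small positive values. The estimate $\hat H$ is constant. In the first two examples it is $I_n$, which the filter of \cite{source} retains if started there, because every innovation is zero.

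\begin{example}[Smoothness constant]
Let $n=1$, $g$ be constant, $\gamma=5$, $p^0=1$ and $w^k=0$. The printed formula gives $L'=2$ and admits $\eta=1/5$. But $\Phi(p)=10p$, so the positions alternate between $1$ and $-1$, and $\|\cG\|^2=100$ throughout. This exceeds $K_1=250/|\cT|$ once $|\cT|\ge3$.
\end{example}

\begin{example}[Dither]
Let $g$ be constant, $\gamma=1$, $L'=2$, $\eta=1/8$ and $p^0=0$. Let the $w^k$ be independent $\mathcal N(0,\sigma^2I_n)$ vectors with $0<\sigma\le1$. Then $\cG(p)=2p$ and $p^+=\Pi[\frac34p+w]$. Given $p$, the event $|p_i^+|\ge\sigma$ has probability at least $\Pr(w_i\ge\sigma)>1/8$. For $|\cT|\ge2$, the average of $\E\|\cG\|^2$ is thus at least $n\sigma^2/4$. Setting $\sigma_{\rm pe}=\sigma$ gives $K_1=768\sigma^2$, which is smaller for large $n$.
\end{example}

\begin{example}[Lipschitz constant]
Let $g_i=(1+x_i)/2$, $\gamma=0$, $L'=2$, $\eta=1/8$, $p^0=0$ and $w^k=0$. Take $\hat H=I_n-1_n1_n^\top/n$, so that $\|e^k\|=1$. Then $\hat\Phi^k=0$ and $\|\cG\|^2=n/4$ throughout. Setting $M_x=1/2$, the Lipschitz constant of $g$, gives $K_1\to6$ as $|\cT|\to\infty$. This is smaller for $n>24$. On a fixed, long enough horizon the violation survives a small Gaussian dither, by continuity.
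\end{example}

\section{Conclusion}\label{sec:concl}
For smooth costs and bounded estimation errors, the closed-loop guarantee of \cite{source} follows from a scalar clipping inequality, a bound on the gradient error and a telescoping sum. The argument allows a larger gain and gives a smaller constant. It does not depend on how the sensitivity is learned, so an error bound for any other estimator can be inserted directly into Theorem~\ref{thm:main}.

\appendices

\section{Proof of Lemma~\ref{lem:train}}\label{app:train}
By (a) and (b),
\[
\hat\psi(z)\le\hat\psi(z^+)+vr\le\psi(z^+)+t+vr\le\psi(z)+B(\psi).
\]
The lower bound follows in the same way from $z^-$. Hence $\|\hat\beta-\beta\|\le\sqrt n\max_iB(\beta_i)$ and $\|\hat g-g\|\le\sqrt n\max_iB(g_i)$ pointwise. The Jacobian of $g$ in $x$ is diagonal, with diagonal $-\nabla_x\ctr$, so $g$ is $M_x$-Lipschitz in $x$. The triangle inequality now gives both parts of \eqref{eq:err}.\hfill$\blacksquare$

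\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Let $\bar a,\bar b$ be real numbers $a,b$ clipped to a closed interval that contains $0$. We claim that
\begin{equation}\label{eq:clip}
\bar a^2+(a-\bar b)^2\le a^2+(a-b)^2 .
\end{equation}
Note that $\bar a$ lies between $0$ and $a$. If $\bar a=\bar b$, the left side is therefore at most $a^2$. If $\bar a<\bar b$, then $\bar a$ is not the right endpoint and $\bar b$ is not the left one. Hence $a\le\bar a<\bar b\le b$, and \eqref{eq:clip} holds term by term. The case $\bar a>\bar b$ is symmetric.

Now let $a:=\Phi(p)$, and let a bar clip the $i$-th entry of a vector to $[(p_i-1)/\eta,(p_i+1)/\eta]\ni0$. Then $\cG(p)=\bar a$ and $p^+=p-\eta\bar b$. We use \eqref{eq:taylor} with $\eta L'\le1$, and then \eqref{eq:clip} in each coordinate:
\begin{align*}
\tfrac2\eta\big(F(p)-F(p^+)\big)&\ge2\langle a,\bar b\rangle-\|\bar b\|^2\\
&=\|a\|^2-\|a-\bar b\|^2\\
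&\ge\|\bar a\|^2-\|a-b\|^2 .
\end{align*}
This is \eqref{eq:step}.\hfill$\blacksquare$

\begin{remark}[Other constraint sets]\label{rem:convex}
Although we do not need it, Lemma~\ref{lem:step} holds for every closed convex $\cP$. Let the bar denote projection onto $(p-\cP)/\eta\ni0$. In the vector form of \eqref{eq:clip}, the right side minus the left side equals
\[
\|(a-\bar a)-(b-\bar b)\|^2+2\langle a-\bar a,\bar a\rangle+2\langle b-\bar b,\bar b-\bar a\rangle .
\]
Both inner products are nonnegative by the optimality condition for a projection.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix a trigger time and omit its index. Exact gradients are evaluated at $(p,h(p))$.

Let $j\in\{p,x\}$. By \eqref{eq:err}, each value of $\hctr$ used in $D_j$ is within $\sqrt n\epsilon_g$ of the corresponding value of $\ctr$. By \eqref{eq:taylor}, an exact difference quotient is within $L_j\mu_j/2$ of the partial derivative. Each entry of $D_j-\nabla_j\ctr$ thus has modulus at most $2\sqrt n\epsilon_g/\mu_j+L_j\mu_j/2=L_j\mu_j$, and so
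\[
\|D_j-\nabla_j\ctr\|\le\rho_j:=\sqrt nL_j\mu_j,\qquad\rho_j^2=4n^{3/2}\epsilon_gL_j .
\]

The $i$-th entry of $\nabla\pol$ is a continuous, piecewise linear function of $x_i$ with slopes $0$ and $2$, and it vanishes at $0$. With $q:=\nabla_x\varphi$ and $\hat x\in\cP$, this gives
\[
\|\hat q-q\|\le\rho_x+2\gamma\epsilon_x,\qquad
\|\hat q\|\le M_x+\rho_x+2\gamma\sqrt n .
\]
By \eqref{eq:update},
\[
\hat\Phi-\Phi=(D_p-\nabla_p\ctr)+H^\top(\hat q-q)+(\hat H-H)^\top\hat q-w/\eta .
\]
Since $\|H\|\le L$, the norm of this vector is at most the sum of the six numbers
\[
\rho_p,\ \ L\rho_x,\ \ 2\gamma L\epsilon_x,\ \ (M_x+\rho_x)\|e\|,\ \ 2\gamma\sqrt n\|e\|,\ \ \|w\|/\eta .
\]
The Cauchy--Schwarz inequality and $(M_x+\rho_x)^2\le2M_x^2+2\rho_x^2$ yield
\begin{equation}\label{eq:graderr}
\|\hat\Phi-\Phi\|^2\le6\big(4\kappa_3+4\kappa_2+2c\|e\|^2+\|w\|^2/\eta^2\big).
\end{equation}

Finally, sum \eqref{eq:step} with $p=p^l$ and $b=\hat\Phi^l$ over $l\in\cT$. Positions are held between triggers, so the costs telescope:
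\[
\sum_{l\in\cT}\|\cG(p^l)\|^2\le\frac2\eta\big(F(p^0)-\varphi^*\big)+\sum_{l\in\cT}\|\hat\Phi^l-\Phi(p^l)\|^2 .
\]
Inserting \eqref{eq:graderr} and dividing by $|\cT|$ gives the pathwise bound. Taking expectations gives $K$.\hfill$\blacksquare$

\end{document}
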